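# Regret and Constraint Violation Analysis for Aggregating Online Algorithms under Arbitrary Violation Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers how to combine $N$ online algorithms, each of which nearly satisfies a long term constraint, so that the combination has regret at most $R$ to each of them over $T$ rounds and still nearly satisfies the constraint. A characterization is first given for every convex, positively homogeneous violation metric. Up to the unconstrained regret $\sqrt{2T\ln N}$, the minimax regret under a cap on the violation equals the worst-case error of tracking a simplex-valued martingale under the same cap.

Sharp rates follow. With $J=\ln(T/R)$, aggregation multiplies the cumulative constraint violation by $\Theta(\min\{N,J\})$, the Euclidean backlog of a virtual queue by $\Theta(J\sqrt{\ln N})$ when $\ln N\le T/R$, and its 1-norm by as much as $\Theta(T\ln N/R)$. An explicit algorithm is also proposed. It never evaluates the constraints, and it achieves the factor $\mathcal O(J\ln(1+N/J))$ simultaneously for all metrics in which feasible rounds cannot offset infeasible ones. This factor is shown to be optimal.

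## 1 Introduction

In online convex optimization, a learner picks $x_t$ from a convex set $\mathbb X$ and then pays $f_t(x_t)$ for an adversarial convex loss $f_t$ (Zinkevich, 2003). With long term constraints (Mahdavi et al., 2012), a convex condition $g(x)\le \mathbf 0_m$ may fail in individual rounds, provided that the sequence $b_t=g(x_t)$ is small overall.

Several meanings of "small" are in use. The first is the signed violation
$$\Big\|\Big[\sum_{t=1}^T b_t\Big]_+\Big\|.\tag{1}$$
It is usually controlled through a virtual queue (see, e.g., Yu and Neely, 2020). The peak backlog of the standard queue, which dominates (1), is
$$\max_{t\le T}\|Q_t(b)\|,\qquad Q_0(b)=\mathbf 0_m,\quad Q_t(b)=[Q_{t-1}(b)+b_t]_+ .\tag{2}$$
Both let feasible rounds offset infeasible ones. Yuan and Lamperski (2018) and Yi et al. (2021) rule this out by using the cumulative violations
$$\sum_{t=1}^T\|[b_t]_+\|\qquad\text{and}\qquad\Big\|\sum_{t=1}^T[b_t]_+\Big\|,\tag{3}$$
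and the cumulative squared violation
$$\sum_{t=1}^T\|[b_t]_+\|^2.\tag{4}$$

Yi et al. (2021) obtain the optimal dynamic regret by running $N$ copies of a constrained algorithm and averaging their decisions with exponential weights $w_{i,t}$, following Zhang et al. (2018). To bound the violation of the average, they apply Jensen's inequality and then $w_{i,t}\le1$. The average is thus charged the violations of all $N$ copies. For (1) and (2) this step is invalid, because a copy may have a large weight when it violates and a small weight when it compensates. Their stricter metric is therefore also what makes their aggregation argument work. This suggests the following question.

*Which violation metrics survive aggregation, and by what factor must the violation grow?*

**Contributions**: Theorem 1 answers the question for every convex, positively homogeneous metric by reducing it to a martingale problem that involves no losses. Corollary 1 turns this into a convenient sufficient condition: a bound on the *expected* violation under martingale weights gives a *worst-case* guarantee, at the price of one logarithm. Theorem 2 gives an explicit replacement for exponential weights that lowers the factor $N$ to
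$$\mathcal O(\Phi),\qquad \Phi:=J\ln(1+N/J),\qquad J:=\ln(T/R),$$
for all cancellation-free metrics at once. Theorem 3 proves the matching upper and lower bounds in Table 1.

**Table 1.** Factor by which aggregation with regret $R$ multiplies the violation. The classes of metrics are defined in Section 2.

| Metric | Standard argument | Optimal order |
|---|---|---|
| Cumulative (3), squared (4) | $N$ (Jensen) | $\min\{N,J\}$ |
| Largest cumulative violation of one constraint | $N$ (Jensen) | $\min\{J+\ln m,\ \Phi\}$ |
| Worst cancellation-free metric | $N$ (Jensen) | $\Phi$ |
| Backlog (2), for $\ln N\le T/R$ | $T\ln N/R$ (switching) | $J\sqrt{\ln N}$ |
| Backlog in the 1-norm with $m\ge NT$; worst hereditary metric | $T\ln N/R$ (switching) | $T\ln N/R$ |
| Signed (1) | none | $\infty$ |

The closest earlier works each treat a particular metric. Mannor et al. (2009) proved an impossibility result for signed constraints, and the last row is an instance of their obstruction. The row above it reduces to the known trade-off between regret and switching (Altschuler and Talwar, 2018). Logarithmic losses are familiar for nonnegative budgets (Immorlica et al., 2022; Kesselheim and Singla, 2020). In particular, Sarkar et al. (2025) obtain $\mathcal O(\sqrt T)$ regret and consumption $\mathcal O(B\log T)+\tilde{\mathcal O}(\sqrt T)$ against fixed decisions with budget $B$, and the first row is the analogue for aggregation.

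Comparators that compensate over time were studied by Liakopoulos et al. (2019) and Braverman et al. (2025). For budget pacing, Braverman et al. (2026) measure reward and spending against the same mixture of experts. The process $Z_t$ in Appendix D is a discrepancy of that kind. Blum et al. (2018) asked a similar preservation question about fairness. For a single algorithm and fixed constraints, Guo et al. (2022) already achieve $\mathcal O(\sqrt T)$ static regret with $\mathcal O(1)$ cumulative violation, so the present paper concerns only the aggregation step. To our knowledge, neither a characterization for arbitrary metrics nor an optimal algorithm for the whole cancellation-free class was known.

**Outline**: Section 2 states the problem, and Section 3 presents the results. Section 4 gives examples on which exponential weights fails. Section 5 concludes. The proofs are in the Appendix.

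**Notations**: Vector inequalities and $[\cdot]_+$ are componentwise. $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\Delta_N$ is the probability simplex with vertices $e_i$. For a sequence $b$ and a set of rounds $I$, the sequence $1_Ib$ equals $b$ on $I$ and zero elsewhere. All hidden constants are absolute.

## 2 Problem Formulation

### 2.1 Basic Definitions

**Definition 1.** A *metric* is a convex, positively homogeneous function $\nu:(\mathbb R^m)^T\to[0,\infty)$. It is *hereditary* if $\nu(1_Ib)\le\nu(b)$ for every interval $I$. It is *cancellation-free* if $[b]_+\le[b']_+$ implies $\nu(b)\le\nu(b')$.

Metrics are subadditive, and cancellation-free metrics are hereditary. The metrics (3) and the square root of (4) are cancellation-free. The backlog is hereditary in both the Euclidean norm and the 1-norm, because
$$Q_t(b)=\max_{s\le t}\Big[\sum_{u=s}^tb_u\Big]_+\quad\text{componentwise}.\tag{5}$$
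The metric (1) is not hereditary.

### 2.2 Problem Formulation

In round $t$, each expert $i\in[N]$ reveals a constraint value $a_{i,t}\in\mathbb R^m$. A deterministic *master* then picks $w_t\in\Delta_N$, after which a loss vector $\ell_t\in[-1,1]^N$ is revealed. Write $a_i=(a_{i,t})_{t\le T}$ and
$$\operatorname{Reg}_i=\sum_{t=1}^T\langle w_t-e_i,\ell_t\rangle,\qquad (w\cdot a)_t=\sum_{i=1}^Nw_{i,t}a_{i,t}.$$

An input $(a,\ell)$ is *admissible* if $\nu(a_i)\le1$ for all $i$. Thus a known common bound on the experts' violations is scaled to one. The regret of a master is the supremum of $\max_i\operatorname{Reg}_i$ over admissible inputs.

For $W\ge1$, a master is *$W$-safe* if $\nu(w\cdot a)\le W$ on every admissible input. Constant weights are 1-safe. Let $\operatorname{Reg}^*_\nu(W)$ be the infimum of the regret over $W$-safe masters, and define the *amplification*
$$A_\nu(R)=\inf\{W\ge1:\ \text{some $W$-safe master has regret at most }R\}.$$
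Randomizing and measuring in expectation would not help, since by convexity the mean weights do at least as well.

This is the aggregation step of Yi et al. (2021). Let $\mathbb X$ have diameter $d$, let the subgradients $\partial f_t$ be bounded by $G$, and let expert $i$ propose $x_{i,t}$. Set
$$a_{i,t}=g(x_{i,t}),\qquad x_t=\sum_iw_{i,t}x_{i,t},\qquad \ell_{i,t}=\frac{\langle\partial f_t(x_t),x_{i,t}-x_t\rangle}{Gd}.$$
Then $g(x_t)\le(w\cdot a)_t$, and (1)–(4) are nondecreasing in $b$. Moreover, for every $i$ and every comparator sequence $y_1,\dots,y_T$,
$$\sum_t\big(f_t(x_t)-f_t(y_t)\big)\le\sum_t\langle\partial f_t(x_t),x_{i,t}-y_t\rangle+Gd\operatorname{Reg}_i .$$
The lower bounds below concern masters that treat the experts as black boxes.

Rates are stated in the following range.

**Assumption 1.** $N\ge2$ and $2\sqrt{2T\ln N}\le R\le T/64$.

## 3 Main Results

### 3.1 The Basic Approach

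A *scenario* consists of a finite probability space with a filtration $(\mathcal F_t)_{t\le T}$, an adapted process $a$ with $\nu(a_i)\le1$ for all $i$, and a $\Delta_N$-valued martingale $p$. Define the tracking error
$$\operatorname{Trk}_\nu(W)=\sup_{\text{scenarios}}\ \min_{w}\ \mathbb E\sum_{t=1}^T\|w_t-p_t\|_1 .$$
The minimum is over adapted $\Delta_N$-valued processes with $\nu(w\cdot a)\le W$ almost surely. In particular, the tracker sees $p_t$ before choosing $w_t$.

**Theorem 1.** *For every metric $\nu$ and every $W\ge1$,*
$$\operatorname{Trk}_\nu(W)\le\operatorname{Reg}^*_\nu(W)\le\operatorname{Trk}_\nu(W)+\sqrt{2T\ln N},$$
*and some $W$-safe master has regret at most the right-hand side.*

*Proof.* See Appendix B. ∎

When $\ln N\le T$, regret of order $\sqrt{T\ln N}$ is unavoidable even without constraints (Cesa-Bianchi and Lugosi, 2006). Theorem 1 then determines $\operatorname{Reg}^*_\nu(W)$ up to an absolute constant, uniformly in $\nu$ and $W$.

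The upper bound combines minimax duality with posterior weights, as in Abernethy et al. (2009), Bubeck et al. (2015), and Russo and Van Roy (2016). Rakhlin and Sridharan (2017) give other equivalences between regret bounds and martingale inequalities. What is added here is that an adversary can force a low-regret master to follow any martingale, and that under a convex trajectory constraint this is the only additional obstacle.

The simplest tracker copies $p$ until the cap is nearly reached and then freezes. Its performance is governed by
$$M_\nu=\sup_{\text{scenarios}}\mathbb E\,\nu(p\cdot a).$$

**Corollary 1.** *Suppose Assumption 1 holds. Let $\nu=\max_{k\le K}\nu_k$, where each $\nu_k$ is a hereditary metric with $M_{\nu_k}\le M$. Then*
$$A_\nu(R)\le(2M+1)\lceil\log_2(4KT/R)\rceil+1 .$$

*Proof.* See Appendix C. ∎

**Lemma 1.** *The two metrics in (3) satisfy $M_\nu\le1$ and $M_\nu\le2$, respectively. The backlog (2) satisfies $M_\nu\le2+6\sqrt{\ln N}$. The same bound holds for $\nu(b)=\max_I\|\mathcal L(1_Ib)\|$, where $I$ ranges over intervals and $\mathcal L$ is any linear map into a Euclidean space.*

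*Proof.* See Appendix D. ∎

The last class includes discounted sums and the responses of linear systems driven by $b$. Corollary 1 also gives local guarantees. Suppose that for each interval $I$, the experts' backlog restarted on $I$ is at most a given number $V_I>0$. Applying the corollary to these $K\le T^2$ metrics yields one master with regret $R$ whose backlog on every $I$ is $\mathcal O(V_I\sqrt{\ln N}\ln T)$.

### 3.2 An Explicit Approach

The master of Theorem 1 is obtained nonconstructively. For cancellation-free metrics, the following algorithm is explicit.

> **Algorithm 1**
>
> **Input**: a prior $\pi\in\Delta_N$ with positive entries, $\eta>0$, $\rho>0$, and $h\ge1$.
>
> **Initialize**: $u_{i,0}=e^{-h}$ for all $i$, and $S_0=Ne^{-h}$.
>
> **For** $t=1,\dots,T$, set
> $$\beta_t=\frac{\eta\rho}{h}\exp\Big(\frac{S_{t-1}-S_0}{3h}\Big),\qquad v_{i,t}=\pi_i\exp\Big(-\eta\sum_{s<t}\ell_{i,s}\Big),$$
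> $$w_{i,t}=\min\big\{(c_tv_{i,t})^{1/(1+\beta_t)},\ c_tv_{i,t}u_{i,t-1}^{-\beta_t}\big\},$$
> $$u_{i,t}=\max\{u_{i,t-1},w_{i,t}\},\qquad S_t=\sum_iu_{i,t},$$
> where $c_t>0$ is chosen so that $\sum_iw_{i,t}=1$.
>
> **Output**: $\{w_t\}$.

The sum of the weights increases continuously from $0$ to $\infty$ with $c_t$, so $c_t$ is unique and can be found by bisection. The update is equivalent to
$$w_{i,t}=c_t\,v_{i,t}\,u_{i,t}^{-\beta_t}.\tag{6}$$
Each exponential weight is thus divided by a power of the largest weight that the expert has held.

**Theorem 2.** *For all losses and all $i$, Algorithm 1 satisfies*
$$\operatorname{Reg}_i+\rho\exp\Big(\frac{S_T-S_0}{3h}\Big)\le\frac1\eta\ln\frac1{\pi_i}+\frac{\eta T}2+2\rho.\tag{7}$$
*Suppose Assumption 1 holds, and take $\pi$ uniform, $\eta=\sqrt{2\ln N/T}$, $\rho=R/2$, and $h=\max\{1,\ln(N/J)\}$. Then the regret is at most $R$, and for every cancellation-free metric $\nu$ and every $a$,*
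$$\nu(w\cdot a)\le\min\{N,7hJ\}\,\max_i\nu(a_i)=\mathcal O(\Phi)\max_i\nu(a_i).$$

*Proof.* See Appendix E. ∎

Algorithm 1 does not use the metric, the constraint values, or a bound on the experts' violations. It therefore also applies when the constraints vary with time or are never observed. With polynomially many experts and optimal regret, its factor is $\mathcal O(\ln^2T)$, whereas that of exponential weights can be polynomial in $T$ (Section 4). The exponential schedule for $\beta_t$ follows the Lyapunov function of Sinha and Vaze (2024).

### 3.3 Sharp Rates

**Theorem 3.** *Suppose Assumption 1 holds.*

1. *For both metrics in (3), $A_\nu(R)=\Theta(\min\{N,J\})$. For the square root of (4), $A_\nu(R)^2=\Theta(\min\{N,J\})$.*
2. *For $\nu(b)=\|\sum_t[b_t]_+\|_\infty$, $A_\nu(R)=\Theta(\min\{J+\ln m,\Phi\})$.*
3. *For the backlog (2), $A_\nu(R)=\mathcal O(J\sqrt{\ln N})$. If $\ln N\le T/R$, this is tight for every $m\ge1$.*
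4. *Every hereditary metric has $A_\nu(R)\le1+T\ln N/R$. For the backlog in the 1-norm with $m\ge NT$, $A_\nu(R)=\Theta(T\ln N/R)$.*
5. *For the signed violation (1), $A_\nu(R)=\infty$.*

*Proof.* See Appendix F. ∎

By part 1, at optimal regret the step $w_{i,t}\le1$ cannot be improved in general while $N=\mathcal O(\log T)$, which is the number of experts used by Yi et al. (2021). Beyond that threshold the step is wasteful. Part 2 with large $m$ shows that the factor of Algorithm 1 is optimal, even among masters that know the metric and see the constraints. Parts 3 and 4 show that the choice of norm on $\mathbb R^m$ can separate logarithmic from polynomial amplification.

## 4 Examples

The following exact examples show that exponential weights does not attain these rates. Take a uniform prior and $\eta=\sqrt{2\ln N/T}$, with $T$ and $N$ as in Assumption 1.

In one *cycle*, a chosen expert receives loss $-1$ for $\lceil\ln N/\eta\rceil$ rounds and then loss $+1$ for as many rounds. All other losses are zero. The weight of that expert rises from $1/N$ to at least $N/(2N-1)$ and returns to $1/N$. There is time for $\Omega(\sqrt{T/\ln N})$ cycles.

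**Cumulative violation.** Choose a new expert in each cycle, and give it constraint value $1$ at its peak and $0$ otherwise. Every expert has violation at most $1$, while the mixture has violation $\Omega(\min\{N,\sqrt{T/\ln N}\})$.

**Backlog.** Choose the same expert in every cycle. Give it value $+1$ at each peak, $-1$ in the first round of the next cycle, and $0$ otherwise. Its backlog never exceeds $1$. The mixture accumulates at least $N/(2N-1)-1/N\ge1/6$ per cycle, so its backlog is $\Omega(\sqrt{T/\ln N})$. For two experts this is $\Omega(\sqrt T)$, while the optimal factor is $\Theta(\ln T)$.

## 5 Conclusions

The regret needed to preserve a violation bound under aggregation is, up to the usual $\sqrt{T\ln N}$, the error of tracking a martingale under that bound. This gives sharp rates for the standard metrics and shows that Algorithm 1 is optimal over the cancellation-free class. The masters supplied by Theorem 1 and Corollary 1 are existential. Making them efficient for general metrics remains open.

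## References

Abernethy, J., Agarwal, A., Bartlett, P., and Rakhlin, A. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

Altschuler, J. and Talwar, K. Online learning over a finite action set with limited switching. *COLT*, 2018.

Azar, Y., Naor, J., and Rom, R. The competitiveness of on-line assignments. *Journal of Algorithms*, 1995.

Blum, A., Gunasekar, S., Lykouris, T., and Srebro, N. On preserving non-discrimination when combining expert advice. *NeurIPS*, 2018.

Braverman, M., Liu, J., Mao, J., Schneider, J., and Xue, E. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

Braverman, M., Liu, J., Mao, J., Schneider, J., and Xue, E. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

Bubeck, S., Dekel, O., Koren, T., and Peres, Y. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

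Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Garsia, A. M. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

Guo, H., Liu, X., Wei, H., and Ying, L. Online convex optimization with hard constraints: Towards the best of two worlds and beyond. *NeurIPS*, 2022.

Immorlica, N., Sankararaman, K., Schapire, R., and Slivkins, A. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.

Kesselheim, T. and Singla, S. Online learning with vector costs and bandits with knapsacks. *COLT*, 2020.

Liakopoulos, N., Destounis, A., Paschos, G., Spyropoulos, T., and Mertikopoulos, P. Cautious regret minimization: Online optimization with long-term budget constraints. *ICML*, 2019.

Mahdavi, M., Jin, R., and Yang, T. Trading regret for efficiency: Online convex optimization with long term constraints. *JMLR*, 2012.

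Mannor, S., Tsitsiklis, J. N., and Yu, J. Y. Online learning with sample path constraints. *JMLR*, 2009.

Neyman, A. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 2013.

Rakhlin, A. and Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

Sarkar, D., Mukhopadhyay, S., and Sinha, A. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992, 2025.

Sinha, A. and Vaze, R. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

Yi, X., Li, X., Yang, T., Xie, L., Chai, T., and Johansson, K. H. Regret and cumulative constraint violation analysis for online convex optimization with long term constraints. *ICML*, 2021.

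Yu, H. and Neely, M. J. A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints. *JMLR*, 2020.

Yuan, J. and Lamperski, A. Online convex optimization for cumulative constraints. *NeurIPS*, 2018.

Zhang, L., Lu, S., and Zhou, Z.-H. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Useful Lemmas

Both lemmas are standard. For the first, see Neyman (2013).

**Lemma 2.** *Every $\Delta_N$-valued martingale satisfies $\mathbb E\sum_t\|p_{t+1}-p_t\|_1^2\le2\ln N$.*

*Proof.* Let $H$ denote entropy. The martingale property gives $\mathbb E\,\mathrm{KL}(p_{t+1}\|p_t)=\mathbb EH(p_t)-\mathbb EH(p_{t+1})$. Apply Pinsker's inequality, sum over $t$, and use $0\le H\le\ln N$. ∎

**Lemma 3.** *A sum $X$ of $n$ independent uniform signs satisfies $\mathbb E|X|\ge\sqrt{n/3}$ and $\mathbb P(X\ge\sqrt n/2)\ge3/32$.*

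*Proof.* We have $\mathbb EX^2=n$ and $\mathbb EX^4\le3n^2$. Hölder's inequality gives the first bound. The Paley–Zygmund inequality for $X^2$, together with symmetry, gives the second. ∎

## B Proof of Theorem 1

**(i) Lower bound.** Fix a $W$-safe master and a scenario. Give the master the values $a_{i,t}$ and the losses $\ell_{i,t}=\operatorname{sign}(w_{i,t}-p_{i,t})$. By induction, $w$ and $\ell$ are adapted. Since the input is admissible, $\nu(w\cdot a)\le W$. Because $p_T\in\Delta_N$ and $\mathbb E[p_T\mid\mathcal F_t]=p_t$,
$$\mathbb E\max_i\operatorname{Reg}_i\ge\mathbb E\sum_t\langle w_t-p_T,\ell_t\rangle=\mathbb E\sum_t\langle w_t-p_t,\ell_t\rangle=\mathbb E\sum_t\|w_t-p_t\|_1 .$$
The right-hand side is at least the minimal tracking error of the scenario. Take the supremum over scenarios.

**(ii) Upper bound.** Let $U=\operatorname{Trk}_\nu(W)+\sqrt{2T\ln N}$. A master assigns a point of $\Delta_N$ to each history, so the set of masters is compact in the product topology. For one admissible input, the requirements $\nu(w\cdot a)\le W$ and $\max_i\operatorname{Reg}_i\le U$ define a closed set of masters. By the finite intersection property, it suffices to meet them on an arbitrary finite set $\mathcal S$ of admissible inputs.

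Restrict masters to the histories occurring in $\mathcal S$. Those with $\nu(w\cdot a)\le W$ throughout $\mathcal S$ form a finite-dimensional compact convex set $\mathcal C$, which contains the constant masters. For a fixed input, $\operatorname{Reg}_i$ is affine on $\mathcal C$. The minimax theorem gives
$$\min_{\mathcal C}\ \max_{\mathcal S\times[N]}\operatorname{Reg}_i=\max_{\mathbb P}\ \min_{\mathcal C}\ \mathbb E\operatorname{Reg}_{i^*},$$
where $\mathbb P$ is a joint law of an input in $\mathcal S$ and an index $i^*$. The inner minimum is continuous in $\mathbb P$, so it is enough to bound it when $\mathbb P$ has full support.

Let $\mathcal F_t$ be generated by the constraint values up to round $t$ and the losses up to round $t-1$. Let $\mathcal F_{T+1}$ be generated by the whole input, and put $p_t=\mathbb E[e_{i^*}\mid\mathcal F_t]$. This defines a scenario. By full support, its feasible trackers are exactly the elements of $\mathcal C$. Hence some $w\in\mathcal C$ satisfies $\mathbb E\sum_t\|w_t-p_t\|_1\le\operatorname{Trk}_\nu(W)$.

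Since $\ell_t$ is $\mathcal F_{t+1}$-measurable,
$$\begin{aligned}\mathbb E\operatorname{Reg}_{i^*}&=\mathbb E\sum_t\langle w_t-p_t,\ell_t\rangle+\mathbb E\sum_t\langle p_t-p_{t+1},\ell_t\rangle\\&\le\operatorname{Trk}_\nu(W)+\mathbb E\sum_t\|p_{t+1}-p_t\|_1\le U.\end{aligned}$$
The last step uses the Cauchy–Schwarz inequality and Lemma 2. ∎

## C Proof of Corollary 1

The proof is a stopping-time iteration of John–Nirenberg type (Garsia, 1973). Fix a scenario for $\nu$, which is also a scenario for each $\nu_k$. Put $b=p\cdot a$, and let $\mathcal F_0$ be trivial. By heredity and convexity, constant weights on an interval produce a sequence of $\nu_k$-value at most $1$. This applies in particular to a single round.

For each $k$, let $\tau^k_0=0$ and
$$\tau^k_{j+1}=\min\{t\in(\tau^k_j,T]:\ \nu_k(1_{(\tau^k_j,t]}b)>2M\},\qquad\min\emptyset=\infty .$$
Condition on an atom of $\mathcal F_s$ on which $\tau^k_j=s$. Then $1_{(s,T]}a$ and $(p_{\max\{t,s\}})_t$ form a scenario for $\nu_k$. The conditional mean of $\nu_k(1_{(s,T]}b)$ is therefore at most $M$. By heredity and Markov's inequality, $\tau^k_{j+1}$ is finite with conditional probability at most $1/2$. Thus $\mathbb P(\tau^k_j<\infty)\le2^{-j}$.

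Set
$$n=\lceil\log_2(4KT/R)\rceil,\qquad\tau=\min_k\tau^k_n,\qquad w_t=p_{\min\{t,\tau\}}.$$
For each $k$, the times $\tau^k_j$ split the rounds up to $\min\{\tau,T\}$ into at most $n$ pieces. Each piece has $\nu_k$-value at most $2M$ without its last round, and hence at most $2M+1$ with it. The rounds after $\tau$ add at most $1$. Therefore $\nu(w\cdot a)\le n(2M+1)+1$.

The tracking error is at most $2T\,\mathbb P(\tau<\infty)\le2TK2^{-n}\le R/2$. Theorem 1 and Assumption 1 now give a master with regret at most $R$. ∎

## D Proof of Lemma 1

**(i) Cumulative violations.** Jensen's inequality and the martingale property give
$$\mathbb E\sum_t\|[(p\cdot a)_t]_+\|\le\mathbb E\sum_{t,i}p_{i,t}\|[a_{i,t}]_+\|=\mathbb E\sum_ip_{i,T}\sum_t\|[a_{i,t}]_+\|\le1 .$$

For the second metric, let $Y_t=\sum_{s\le t}\sum_ip_{i,s}[a_{i,s}]_+$. This process is adapted and componentwise nondecreasing, and $\nu(p\cdot a)\le\|Y_T\|$. As in the dual form of Doob's inequality,
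$$\begin{aligned}\mathbb E\|Y_T\|^2&\le2\,\mathbb E\sum_t\langle Y_t,Y_t-Y_{t-1}\rangle=2\,\mathbb E\sum_{t,i}p_{i,T}\langle Y_t,[a_{i,t}]_+\rangle\\&\le2\,\mathbb E\sum_ip_{i,T}\Big\langle Y_T,\sum_t[a_{i,t}]_+\Big\rangle\le2\,\mathbb E\|Y_T\|.\end{aligned}$$
Hence $\mathbb E\|Y_T\|\le2$.

**(ii) Backlog.** Let $q_{i,t}=Q_t(a_i)$. Then $q_{i,t}\ge\mathbf 0_m$, $\|q_{i,t}\|\le1$, and $a_{i,t}\le q_{i,t}-q_{i,t-1}$. The process
$$Z_t=\sum_{u=2}^t\sum_i(p_{i,u}-p_{i,u-1})\,q_{i,u-1}$$
is a martingale whose increments have norm at most $\|p_u-p_{u-1}\|_1$. Let $Z^*$ be the componentwise maximum of $|Z_t|$ over $t$. Doob's inequality in each component and Lemma 2 give
$$\mathbb E\|Z^*\|^2\le4\,\mathbb E\|Z_T\|^2\le8\ln N.$$

Summation by parts yields
$$\sum_{u=s}^t\sum_ip_{i,u}(q_{i,u}-q_{i,u-1})=\sum_ip_{i,t}q_{i,t}-\sum_ip_{i,s}q_{i,s-1}-(Z_t-Z_s).\tag{8}$$
By (5) and (8), $Q_t(p\cdot a)\le\sum_ip_{i,t}q_{i,t}+2Z^*$ for all $t$. Thus $M_\nu\le1+2\sqrt{8\ln N}$.

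**(iii) Linear maps.** Take instead $q_{i,t}=\mathcal L(1_{[1,t]}a_i)$, which is adapted and has norm at most $1$. The left-hand side of (8) now equals $\mathcal L(1_{[s,t]}(p\cdot a))$. Therefore $\nu(p\cdot a)\le2+2\|Z^*\|$, and the same bound on $Z^*$ applies. ∎

## E Proof of Theorem 2

**(i) Proof of (7).** Define
$$\Lambda(z)=\ln\sum_i\pi_ie^{z_i},\qquad\theta_t=-\eta\sum_{s\le t}\ell_s,\qquad \gamma_{i,t}=\beta_t\ln\frac1{u_{i,t}},$$
with $\beta_0=0$. Since $e^{-h}\le u_{i,t}\le1$, we have $\gamma_t\ge0$. By (6), $w_t=\nabla\Lambda(\theta_{t-1}+\gamma_t)$. Hoeffding's lemma and the convexity of $\Lambda$ give, respectively,
$$\Lambda(\theta_t+\gamma_t)\le\Lambda(\theta_{t-1}+\gamma_t)-\eta\langle w_t,\ell_t\rangle+\eta^2/2,$$
$$\Lambda(\theta_{t-1}+\gamma_t)\le\Lambda(\theta_{t-1}+\gamma_{t-1})+\langle w_t,\gamma_t-\gamma_{t-1}\rangle .$$

If $u_{i,t}>u_{i,t-1}$, then $w_{i,t}=u_{i,t}$. The inequality $x\ln(x/y)\ge x-y$ therefore shows that $w_{i,t}\ln(u_{i,t}/u_{i,t-1})\ge u_{i,t}-u_{i,t-1}$ for every $i$. Since $\beta_t$ is nondecreasing,
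$$\begin{aligned}\langle w_t,\gamma_t-\gamma_{t-1}\rangle&=(\beta_t-\beta_{t-1})\sum_iw_{i,t}\ln\frac1{u_{i,t-1}}-\beta_t\sum_iw_{i,t}\ln\frac{u_{i,t}}{u_{i,t-1}}\\&\le h(\beta_t-\beta_{t-1})-\beta_t(S_t-S_{t-1}).\end{aligned}$$

Sum over $t$, using $\Lambda(0)=0$ and $\Lambda(\theta_T+\gamma_T)\ge\ln\pi_i+\theta_{i,T}$. This gives
$$\eta\operatorname{Reg}_i\le\ln\frac1{\pi_i}+\frac{\eta^2T}2+h\beta_T-\sum_t\beta_t(S_t-S_{t-1}).\tag{9}$$

Define $\beta_{T+1}$ by the formula in Algorithm 1. We have $0\le S_t-S_{t-1}\le1$, and $e^x-1\le3x/2$ on $[0,1/3]$. Hence
$$\beta_t(S_t-S_{t-1})\ge2h(\beta_{t+1}-\beta_t).$$
The last two terms of (9) therefore sum to at most $2h\beta_1-h\beta_{T+1}$. Dividing by $\eta$ proves (7).

**(ii) The tuned bounds.** The right-hand side of (7) is at most $3R/2$, and the exponential is at least $1$. Thus $\operatorname{Reg}_i\le R$. Since $\operatorname{Reg}_i\ge-2T$, (7) also gives
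$$\exp\Big(\frac{S_T-S_0}{3h}\Big)\le\frac{4T}R+3\le\Big(\frac TR\Big)^2 .$$
As $S_0\le J$ and $u_{i,T}\le1$, it follows that $S_T\le\min\{N,7hJ\}$. If $N\le eJ$, then $N=\mathcal O(\Phi)$. Otherwise $hJ\le\Phi$.

Finally, $[w\cdot a]_+\le\sum_iu_{i,T}[a_i]_+$. A cancellation-free metric satisfies $\nu([a_i]_+)=\nu(a_i)$, so
$$\nu(w\cdot a)\le\sum_iu_{i,T}\,\nu(a_i)\le S_T\max_i\nu(a_i).\qquad∎$$

## F Proof of Theorem 3

**(i) Upper bounds in parts 1–3.** Every master is $N$-safe for a cancellation-free metric. Corollary 1 and Lemma 1 give $\mathcal O(J)$ for the metrics (3) and $\mathcal O(J\sqrt{\ln N})$ for the backlog. For (4), apply the result for (3) to the scalar values $\|[a_{i,t}]_+\|^2$ and use Jensen's inequality. In part 2, $\nu$ is a maximum of $m$ scalar cumulative metrics. Corollary 1 gives $\mathcal O(J+\ln m)$, and Theorem 2 gives $\mathcal O(\Phi)$.

**(ii) A common scenario.** Take integers $1\le r\le\log_2(T/R)$ and $1\le n\le\log_2N$. Assumption 1 gives $n\le R/5$ and $r\le T/R$, so
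$$L:=\lfloor T/(2rn)\rfloor\ge T/(4rn).$$
Divide the first $2rnL$ rounds into $r$ epochs of $n$ blocks. Each block consists of two halves of $L$ rounds.

Draw independent uniform signs $\xi_{j,k}$ for $j\in[r]$ and $k\in[n]$, and write $\xi_j=(\xi_{j,k})_{k\le n}$. Independently, draw $\kappa\in[r]$ with $\mathbb P(\kappa\ge j)=2^{1-j}$. The filtration reveals $\min\{\kappa,j\}$ at the start of epoch $j$, and $\xi_{j,k}$ at the start of the second half of block $(j,k)$. Note that
$$\lambda_j:=\mathbb P(\kappa=j\mid\kappa\ge j)\ge1/2.$$

In each construction below, a winner $i^*$ is a function of $(\kappa,\xi)$, and $p_t=\mathbb E[e_{i^*}\mid\mathcal F_t]$. All unspecified constraint values are zero. For a tracker $w$, write $\mathrm{Err}=\sum_t\|w_t-p_t\|_1$. By Theorem 1, $\operatorname{Trk}_\nu(W)>R$ implies $A_\nu(R)\ge W$. Lower bounds smaller than $1$ hold by definition.

**(iii) Lower bound in part 1.** Take $n=1$ and
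$$r=\min\{\lfloor\log_2(T/(32R))\rfloor,\lfloor N/2\rfloor\}=\Theta(\min\{J,N\}).\tag{10}$$
Let $i^*=\kappa$. Expert $j\in[r]$ has value $1/L$ in the first component during the first half of block $(j,1)$. On the event $\{\kappa=r\}$, we have $p_{j,t}\ge1/2$ in those rounds. Both metrics in (3) therefore satisfy $\nu(w\cdot a)\ge r/4-\mathrm{Err}/L$.

If $\nu(w\cdot a)\le r/8$, then $\mathrm{Err}\ge Lr/8\ge T/32$ on this event. Consequently,
$$\mathbb E\,\mathrm{Err}\ge2^{1-r}T/32\ge2R.\tag{11}$$
Hence $A_\nu(R)\ge r/8$.

For (4), use the value $1/\sqrt L$ instead. The inequality $x^2\ge x-1/4$ gives $\nu(w\cdot a)^2\ge r/4-\mathrm{Err}/L$, and the same argument applies.

**(iv) Lower bound in part 2.** Step (iii) uses one component, so it already gives $\Omega(\min\{N,J\})$. Since $\Phi\le N$, this is $\Omega(\min\{\Phi,J\})$. It remains to prove $\Omega(\min\{\Phi,\ln m\})$. Keep $r$ from (10). If $\log_2m<r$, step (iii) suffices. Otherwise take
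$$n=\big\lfloor\min\{\log_2(N/r),\ (\log_2m)/r\}\big\rfloor\ge1 .$$

Each epoch uses a halving construction of the kind familiar from online load balancing (Azar et al., 1995). Index $r2^n\le N$ of the experts by $(j,\sigma)\in[r]\times\{\pm1\}^n$, and $2^{rn}\le m$ of the components by $\zeta\in\{\pm1\}^{r\times n}$. Let $i^*=(\kappa,\xi_\kappa)$.

Let $H_{j,k}(\zeta)$ consist of the experts $(j,\sigma)$ for which $k$ is the first index with $\sigma_k\ne\zeta_{j,k}$. These experts have value $1/L$ in component $\zeta$ during the first half of block $(j,k)$. For fixed $\zeta$, the sets $H_{j,k}(\zeta)$ are disjoint, so $\nu(a_i)\le1$ for all $i$.

On $\{\kappa=r\}$, during the first half of block $(j,k)$, the martingale spreads mass $\lambda_j$ uniformly over the experts $(j,\sigma)$ that agree with $\xi_j$ before index $k$. Exactly half of these belong to $H_{j,k}(\xi)$. The component $\zeta=\xi$ therefore shows that
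$$\nu(w\cdot a)\ge rn/4-\mathrm{Err}/L .$$
If $\nu(w\cdot a)\le rn/8$, then $\mathrm{Err}\ge T/32$ on this event, and (11) holds again. Thus
$$A_\nu(R)\ge\frac{rn}8\ge\frac1{16}\min\{r\log_2(N/r),\ \log_2m\}.$$
Either $r=\lfloor N/2\rfloor$, or $r=\Theta(J)$ with $N\ge2r$. In both cases $r\log_2(N/r)=\Omega(\Phi)$.

**(v) Lower bound in part 3.** Take
$$n=\lfloor\log_2N\rfloor,\qquad r=\Big\lfloor\log_{22}\frac{T}{32R\sqrt n}\Big\rfloor.$$
Since $\ln N\le T/R$, we have $r\ge1$ and $r=\Omega(J)$ once $T/R$ exceeds an absolute constant. Below that constant, $J\sqrt{\ln N}=\mathcal O(1)$ and there is nothing to prove.

Index $2^n$ of the experts by $\sigma\in\{\pm1\}^n$, and let $i^*=\xi_\kappa$. In block $(j,k)$, the first component of expert $\sigma$ has value $-\sigma_k/(2L)$ in the first half and $\sigma_k/(2L)$ in the second. Its partial sums lie in $[-1/2,1/2]$, so its backlog is at most $1$.

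On $\{\kappa=r\}$, the first component of $(p\cdot a)_t$ is $0$ in the first half of block $(j,k)$ and $\lambda_j\xi_{j,k}/(2L)$ in the second. Consider the event
$$\mathcal E=\Big\{\kappa=r\ \text{ and }\ \sum_k\xi_{j,k}\ge\sqrt n/2\ \text{ for all }j\Big\}.$$
Lemma 3 gives $\mathbb P(\mathcal E)\ge2^{1-r}(3/32)^r\ge2\cdot22^{-r}$. The backlog dominates the signed sum, so on $\mathcal E$,
$$\nu(w\cdot a)\ge r\sqrt n/8-\mathrm{Err}/(2L).$$
If $\nu(w\cdot a)\le r\sqrt n/16$, then $\mathrm{Err}\ge Lr\sqrt n/8\ge T/(32\sqrt n)$ on $\mathcal E$, and hence $\mathbb E\,\mathrm{Err}\ge2R$. Therefore $A_\nu(R)\ge r\sqrt n/16$.

**(vi) Upper bound in part 4.** Let $D=\sum_{t<T}\|w_{t+1}-w_t\|_1$, and write
$$w\cdot a=\sum_i\int_0^11_{\{t:\,w_{i,t}>s\}}\,a_i\,ds .$$
The number of maximal intervals in $\{t:w_{i,t}>s\}$ integrates over $s$ to $w_{i,1}+\sum_t[w_{i,t+1}-w_{i,t}]_+$. Every hereditary metric therefore satisfies $\nu(w\cdot a)\le1+D/2$ on admissible inputs.

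Exponential weights with a uniform prior and $\eta=2\ln N/R$ has regret at most $\ln N/\eta+\eta T/2\le R$. It also satisfies $D\le\eta T$, because the derivative of the softmax map in a direction $z$ has 1-norm $\sum_iw_i|z_i-\langle w,z\rangle|\le\|z\|_\infty$. Thus $A_\nu(R)\le1+T\ln N/R$.

**(vii) Lower bound in part 4.** Index $NT$ of the components by pairs $(i,t)$. In component $(i,t)$, expert $i$ has value $+1$ in round $t$ and, if $t<T$, value $-1$ in round $t+1$. Each expert's backlog has 1-norm one. The final backlog of the mixture has 1-norm at least
$$\sum_i\sum_{t<T}[w_{i,t}-w_{i,t+1}]_+=D/2 .$$
A $W$-safe master therefore has $D\le2W$ for all losses.

The rest is the standard batching argument (Altschuler and Talwar, 2018). Let
$$n=\lfloor\log_2N\rfloor,\qquad B=\Big\lceil\frac{24R^2}{nT}\Big\rceil,\qquad C=\Big\lfloor\frac T{nB}\Big\rfloor .$$
Assumption 1 gives $B\le25R^2/(nT)$ and $C\ge T/(2nB)$. Label the experts by vectors $\sigma\in\{\pm1\}^n$ so that every label occurs. For each $k\in[n]$, use $C$ blocks of $B$ rounds. Throughout each such block, an expert with label $\sigma$ has loss $\sigma_k\xi$, where $\xi$ is a fresh uniform sign. Any remaining losses are zero.

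The first weight vector of a block is independent of its sign, so the master's expected total loss is at least $-B\,\mathbb ED\ge-2BW$. By Lemma 3, the expected loss of the best expert is at most
$$-Bn\sqrt{C/3}\le-\sqrt{BnT/6}\le-2R .$$
Regret at most $R$ thus requires $W\ge R/(2B)\ge nT/(50R)$.

**(viii) Part 5.** Let $k=\lfloor T/2\rfloor$ and $c>0$. In the first component, expert 1 has value $-c$ in the first $k$ rounds and $+c$ in the next $k$ rounds. All other values are zero, so every expert has zero signed violation.

Let $p_t=(e_1+e_2)/2$ up to round $k$, after which $p_t$ jumps to $e_1$ or $e_2$ with equal probability. If it jumps to $e_1$, then $\nu(w\cdot a)\ge c\,(k/2-\mathrm{Err})$. Hence $\operatorname{Trk}_\nu(W)\ge(k/2-W/c)/2$. Letting $c\to\infty$ gives $\operatorname{Trk}_\nu(W)\ge k/4>R$ for every finite $W$. ∎
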